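\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\title{Unsupervised Identification of Spurious Correlations\\ from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fine-tuning corpus can teach a language model an unintended persona along with the
intended task. Gilligan-Lee, Egan, Zhu and O'Riordan showed that, when the persona is
coherent and the task is complex, the leading singular vectors of the weight update
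identify the persona. Their proof bounds the top singular value from below and from
above and compares the results. We show that one estimate is enough. We evaluate the
update on the \emph{difference} of the true and recovered output directions and the
\emph{sum} of the true and recovered input directions. The resulting number is
nonpositive, and the theorem follows from this by Cauchy--Schwarz. No matrix
perturbation result is used. The argument recovers the original constant and also
gives an error of second order where the original is of first order. The original
proof is already short, so the saving is in the number of estimates and not in the
amount of algebra.
\end{abstract}

\section{Introduction}\label{sec:intro}

The examples in a fine-tuning corpus often share features that have nothing to do
with the task, and a model trained on them may display those features everywhere.
Emergent misalignment is a well-known case: Betley et al.\ \cite{betley} trained
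models to write insecure code and found harmful answers on unrelated subjects.

Can such a feature be found without labels? Gilligan-Lee et al.\ \cite{grasp} show
that it can. Their main theorem says that the top singular vectors of a LoRA update
\cite{lora} are close to the directions of the unintended feature. Their method,
GRASP, then projects this direction out of the gradients in a second round of
training.

The proof in \cite[Appendix~B]{grasp} passes through the top singular value, which it
estimates twice. This has two costs. First, each estimate pays for the whole task
signal, even when the recovered directions are nearly correct, so the error comes out
larger than it is. Second, the proof replaces the sample mean of the feature's
strength by its expectation, and it has no slack with which to absorb the difference.

In this work we replace the two estimates by one, which removes both costs. Our main
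contributions are:
\begin{itemize}
\item A proof of the identification theorem \cite[Theorem~1]{grasp} that tests the
update on a single pair of vectors (Eq.~\ref{eq:key}) and treats the input and output
directions together.
\item A stronger conclusion from the same step. The error is squared, and the
original inequality extends to i.i.d.\ random strengths with no variance assumption.
\item Short, self-contained treatments of the projection guarantee and of latents of
rank $k$. These follow known arguments and are included for completeness.
\end{itemize}
Section~\ref{sec:comparison} states in what sense the proof is simpler than earlier
ones, and in what sense it is not.

\section{Method}\label{sec:method}

We recall the model of \cite{grasp} (Section~\ref{sec:setup}), state the
identification theorem (Section~\ref{sec:identification}), and draw its consequence
for gradient projection (Section~\ref{sec:intervention}).

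\subsection{Setup and decomposition}\label{sec:setup}

Fix one LoRA site and a corpus of $N$ examples. Example $i$ contributes a gradient
$g_i=g_i^S+g_i^T\in\R^{d_{\rm out}\times d_{\rm in}}$, made up of a spurious part and
a task part. The update $\Delta W$ is modelled as a nonzero multiple of
\begin{equation}
W:=\frac1N\sum_{i=1}^N g_i .
\end{equation}
Rescaling affects singular vectors only through their signs, so we work with $W$. A
\emph{top singular pair} is any pair of unit vectors $u_1,v_1$ with
\begin{equation}\label{eq:top}
Wv_1=\sigma_1u_1,\qquad W^\top u_1=\sigma_1v_1,\qquad \sigma_1=\opnorm{W}.
\end{equation}
The pair need not be unique.

\subsection{Unsupervised identification of the latent factor}\label{sec:identification}

The three assumptions below are those of \cite{grasp}. As in that paper, the main
text treats a latent of rank one, and general rank is left to
Appendix~\ref{app:rank-k}.

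\begin{assumption}[\emph{Coherent latent factor}]\label{ass:coherent}
For fixed unit vectors $u_S,v_S$ we have $g_i^S=\alpha_i\,u_Sv_S^\top$, where the
strengths $\alpha_i$ are positive and have common mean $\bar\alpha_S$.
\end{assumption}

\emph{Intuition}: All examples push the persona the same way, though not equally hard.

\begin{assumption}[\emph{Task complexity}]\label{ass:complexity}
We have $g_i^T=\mu_T+\xi_i^T$. The fixed matrix $\mu_T$ satisfies
$\opnorm{\mu_T}\le\fnorm{\mu_T}/\sqrt{r_T}$. The matrices $\xi_i^T$ are independent
and centred, and $\E\fnorm{\xi_i^T}^2\le\tau^2$.
\end{assumption}

\emph{Intuition}: The task is shared among $r_T$ modes, so none of them is large.

\begin{assumption}[\emph{Spurious means surprising}]\label{ass:surprise}
Both $\fnorm{\mu_T}$ and $\tau/\sqrt N$ are small compared with $\bar\alpha_S$.
\end{assumption}

\emph{Intuition}: The model did not expect the persona, so the persona dominates the
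gradient.

\medskip
Let $\hat\alpha:=\frac1N\sum_i\alpha_i>0$ be the sample mean of the strengths.
Assumptions~\ref{ass:coherent} and~\ref{ass:complexity} give
\begin{equation}\label{eq:decomp}
W=\hat\alpha\,u_Sv_S^\top+R,\qquad R:=\mu_T+\frac1N\sum_{i=1}^N\xi_i^T .
\end{equation}
For a failure probability $\gamma\in(0,1)$, put
\begin{equation}\label{eq:eps}
\varepsilon:=\frac{\fnorm{\mu_T}}{\bar\alpha_S\sqrt{r_T}}
+\frac{\tau}{\bar\alpha_S\sqrt{\gamma N}} .
\end{equation}
We use Assumption~\ref{ass:surprise} only in the form $\varepsilon<1/2$. This loses
nothing, since Eq.~\ref{eq:linear} below holds trivially otherwise.

\begin{theorem}[Identification]\label{thm:identification}
Suppose Assumptions~\ref{ass:coherent}--\ref{ass:surprise} hold. With probability at
least $1-\gamma$, every top singular pair satisfies
\begin{equation}\label{eq:quadratic}
|u_1^\top u_S|\cdot|v_1^\top v_S|\;\ge\;
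1-\Big(\frac{2\varepsilon\,\bar\alpha_S}{\hat\alpha}\Big)^2 .
\end{equation}
Hence, with probability at least $1-\gamma-q_N$, where
$q_N:=\Pr\big(\hat\alpha<\bar\alpha_S\sqrt{2\varepsilon}\big)$,
\begin{equation}\label{eq:linear}
|u_1^\top u_S|\cdot|v_1^\top v_S|\;\ge\;1-2\varepsilon
\;=\;1-\frac{2\fnorm{\mu_T}}{\bar\alpha_S\sqrt{r_T}}
-\frac{2}{\sqrt\gamma}\cdot\frac{\tau}{\bar\alpha_S\sqrt N}.
\end{equation}
\end{theorem}

Eq.~\ref{eq:linear} is \cite[Theorem~1]{grasp} with its $O(\cdot)$ term written out.
The proof in that paper takes $\hat\alpha=\bar\alpha_S$, and in that case $q_N=0$. If
instead the strengths are i.i.d., then $q_N\to0$ as $N\to\infty$ by the weak law of
large numbers, because $\sqrt{2\varepsilon}$ is below $1$ and does not increase with
$N$. For arbitrarily dependent strengths, no proof can omit such a term
(Appendix~\ref{app:examples}).

Appendix~\ref{app:proof-id} contains the proof. The idea is to look at the number
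\[
(u_S-u_1)^\top\,W\,(v_S+v_1).
\]
For a suitable common sign of $u_1$ and $v_1$, it is nonpositive. The latent
contributes a nonnegative amount to it, quadratic in the product of the lengths of
the two test vectors. The contribution of $R$ is at most linear in that product. The
product must therefore be small.

\subsection{Intervention: what the projection leaves behind}\label{sec:intervention}

GRASP replaces a gradient $g$ by $\Pi g:=g-(u_1^\top g\,v_1)\,u_1v_1^\top$. The
squared error in Eq.~\ref{eq:quadratic} shows that the surviving spurious gradient is
of order $\varepsilon$. Eq.~\ref{eq:linear} alone would give only
$\sqrt\varepsilon$.

\begin{theorem}[Selective ablation]\label{thm:ablation}
Whenever Eq.~\ref{eq:quadratic} holds, every $g^S=\alpha\,u_Sv_S^\top$ and the task
mean $\mu_T$ satisfy
\[
\fnorm{\Pi g^S}\le\frac{2\sqrt2\,\varepsilon\,\bar\alpha_S}{\hat\alpha}\,\fnorm{g^S},
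\qquad
\fnorm{\mu_T-\Pi\mu_T}\le\frac{\fnorm{\mu_T}}{\sqrt{r_T}} .
\]
\end{theorem}

This corresponds to \cite[Theorem~2]{grasp} for the spurious component and the task
mean. It is proved in Appendix~\ref{app:proof-ablation}.

\section{Related work}\label{sec:related}

The model, the identification theorem and the second-moment bound on $R$ are due to
\cite{grasp}. The linear algebra belongs to the perturbation theory of Davis and
Kahan \cite{dk} and Wedin \cite{wedin}. Wedin's approach projects the singular vector
equations away from the signal and divides by a lower bound on a singular value. It
is the approach of \cite[Appendix~E]{grasp} and of our Appendix~\ref{app:rank-k}.
Luo, Han and Zhang \cite[Theorem~5]{lhz} use the Eckart--Young--Mirsky theorem to
bound the sines of the left and right angles by $2\opnorm R/\sigma_k(A)$ for a signal
$A$ of rank $k$. Our deterministic inequality, Eq.~\ref{eq:det}, follows from either
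result. We therefore claim only its derivation, and not the inequality itself.

Closest in spirit is the variational method of Vu and Lei
\cite[Lemma~4.2 and Corollary~4.1]{vulei} for symmetric matrices. It pairs the
perturbation with a difference of two projectors, and plays a quadratic gain against
a linear loss. We borrow that idea. Applying Cauchy--Schwarz to their pairing yields
the Frobenius norm of the perturbation, which here would lose the factor
$\sqrt{r_T}$. The operator norm is recovered by trace duality and a comparison of
norms on matrices of rank two, as in the notes of Rigollet and H\"utter \cite{rh}.
Our test matrix has rank one, so these steps are not needed. It is a rectangular form
of the familiar identity $u^\top Mu-x^\top Mx=(u-x)^\top M(u+x)$ for symmetric $M$.
For rectangular $W$ the cross terms do not cancel. Our observation is that
Eq.~\ref{eq:top} evaluates them exactly, and that a choice of sign makes their total
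nonpositive.

\section{Comparison of proofs}\label{sec:comparison}

\paragraph{Research questions}
We run no experiments, and ask two questions about the argument.
\begin{itemize}
\item \textbf{RQ1} \emph{Does it need fewer estimates and tools than the known routes?}
\item \textbf{RQ2} \emph{Does it give up any strength?}
\end{itemize}

\paragraph{Baselines}
We compare with the original proof and the three routes of
Section~\ref{sec:related}, each specialised to a signal of rank one. All of them need
the same probabilistic bound on $\opnorm R$, so we leave that step out of the count.

\subsection{Results}

\begin{table}[ht]
\centering\small
\caption{Ingredients of each route. ``Estimates'' counts the terms bounded using
$\opnorm R$. ``Spectral bounds'' counts the bounds on singular values of $W$ in terms
of the signal or the perturbation.}
\label{tab:comparison}
\medskip
\begin{tabular}{lcclc}
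\toprule
Route & Estimates & Spectral bounds & Further tools & Error\\
\midrule
Original \cite{grasp} & 2 & 2 & none & $\varepsilon$\\
Wedin \cite{wedin} & 3 & 1 & none at rank one & $\varepsilon^2$\\
Projection error \cite{lhz} & 3 & 1 & Eckart--Young--Mirsky & $\varepsilon^2$\\
Variational \cite{vulei,rh} & 1 & 0 & trace duality, rank-two norms & $\varepsilon^2$\\
\midrule
Appendix~\ref{app:proof-id} & 1 & 0 & none & $\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\emph{(RQ1) Simplicity.} In Table~\ref{tab:comparison}, our proof is the only one
that uses a single estimate and no further tool. Its relation to the original is
shown by the identity
\[
2\,(u_Sv_S^\top-u_1v_1^\top)
=(u_S-u_1)(v_S+v_1)^\top+(u_S+u_1)(v_S-v_1)^\top .
\]
The original proof amounts to pairing $W$ with the left-hand side. Ours keeps just
one of the two terms on the right. The saving is modest. For Eq.~\ref{eq:linear}
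alone, with $\hat\alpha=\bar\alpha_S$, the original can be condensed to a chain of
three inequalities, and our proof is not shorter on the page than that chain.

\emph{(RQ2) Strength.} Nothing is given up. The constant $2$ in Eq.~\ref{eq:linear}
is the original one. In the original setting $\hat\alpha=\bar\alpha_S$, the error
$4\varepsilon^2$ in Eq.~\ref{eq:quadratic} is smaller than $2\varepsilon$ for all
$0<\varepsilon<1/2$.

\section{Conclusion}\label{sec:conclusion}

The identification theorem behind GRASP follows from the sign of one number, obtained
by testing the update on a difference and a sum. This avoids estimating the top
singular value and gives the error at its true, second order.

\subsection*{AI use statement}

The text and proofs of this paper were produced by an AI model. They have not been
checked by a proof assistant.

\appendix

\section{Proof of Theorem~\ref{thm:identification} (Identification)}\label{app:proof-id}

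\paragraph{The estimate.}
Put $c_u:=u_1^\top u_S$ and $c_v:=v_1^\top v_S$. Negating both $u_1$ and $v_1$ if
necessary, assume $c_u\le c_v$. Let $t:=\frac12\norm{u_S-u_1}\,\norm{v_S+v_1}$, so
that $t^2=(1-c_u)(1+c_v)\ge1-c_uc_v$. Using Eq.~\ref{eq:decomp} and Cauchy--Schwarz on
the left, and Eq.~\ref{eq:top} on the right,
\begin{equation}\label{eq:key}
\hat\alpha\,t^2-2\opnorm R\,t
\;\le\;(u_S-u_1)^\top W(v_S+v_1)
\;=\;(u_S^\top Wv_S-\sigma_1)+\sigma_1(c_u-c_v)
\;\le\;0 .
\end{equation}
Thus $t\le2\opnorm R/\hat\alpha$, and
\begin{equation}\label{eq:det}
c_uc_v\;\ge\;1-4\opnorm R^2/\hat\alpha^2 .
\end{equation}

\paragraph{The size of $R$.}
The $\xi_i^T$ are independent and centred, so
$\E\fnorm{\frac1N\sum_i\xi_i^T}^2\le\tau^2/N$. By Markov's inequality, with
probability at least $1-\gamma$,
\begin{equation}\label{eq:R}
\opnorm R\;\le\;\frac{\fnorm{\mu_T}}{\sqrt{r_T}}+\frac{\tau}{\sqrt{\gamma N}}
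\;=\;\bar\alpha_S\,\varepsilon .
\end{equation}
Substituting in Eq.~\ref{eq:det} gives Eq.~\ref{eq:quadratic}. Its error term is at
most $2\varepsilon$ when $\hat\alpha\ge\bar\alpha_S\sqrt{2\varepsilon}$, which gives
Eq.~\ref{eq:linear}. \qed

\section{Proof of Theorem~\ref{thm:ablation} (Selective ablation)}\label{app:proof-ablation}

The map $\Pi$ is an orthogonal projection for the Frobenius inner product. It removes
from $g^S$ a component of norm $|c_uc_v|\,\fnorm{g^S}$. By Pythagoras,
\[
\fnorm{\Pi g^S}^2=(1-c_u^2c_v^2)\,\fnorm{g^S}^2\le2\,(1-|c_uc_v|)\,\fnorm{g^S}^2,
\]
and Eq.~\ref{eq:quadratic} gives the first claim. For the second, as in \cite{grasp},
$\fnorm{\mu_T-\Pi\mu_T}=|u_1^\top\mu_Tv_1|\le\opnorm{\mu_T}\le\fnorm{\mu_T}/\sqrt{r_T}$.
\qed

\section{Rank-$k$ generalization}\label{app:rank-k}

This appendix proves \cite[Theorem~3]{grasp}. The argument is Wedin's, arranged so
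that the two cases of Weyl's inequality that are needed come from the same formula as
the angle bound. We claim no new idea here.

\subsection{Assumptions}

Keep Assumption~\ref{ass:complexity}, and let $g_i^S=\alpha_iA_S$ with
$A_S=U_S\diag(s_1,\dots,s_k)V_S^\top$. Here $U_S,V_S$ have orthonormal columns,
$s_1\ge\dots\ge s_k>0$, and the strengths are as before. Then
$W=\hat\alpha A_S+R$. Write $a:=\hat\alpha s_k$ and $\rho:=\opnorm R$.

\subsection{Rank-$k$ identification theorem}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W$, continued by zeros.
Let $\widehat U_m,\widehat V_m$ hold its first $m$ left and right singular vectors.
The sine of the largest principal angle, $\opnorm{\sin\Theta(\widehat U_k,U_S)}$,
equals the maximum of $\norm{\widehat U_k^\top z}$ over unit vectors
$z\perp\Span(U_S)$.

\begin{theorem}[Identification at rank $k$]\label{thm:rank-k}
We have $\sigma_k\ge a-\rho$ and $\sigma_{k+1}\le\rho$. If $\rho<a$, then
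\[
\max\big\{\opnorm{\sin\Theta(\widehat U_k,U_S)},\,
\opnorm{\sin\Theta(\widehat V_k,V_S)}\big\}\le\frac{\rho}{a-\rho}.
\]
\end{theorem}

To recover the form in \cite{grasp}, take $\hat\alpha=\bar\alpha_S$ and put
$\varepsilon_N:=\varepsilon/s_k$. By Eq.~\ref{eq:R}, $\rho\le a\varepsilon_N$ with
probability at least $1-\gamma$. On that event both sines are at most
$\varepsilon_N/(1-\varepsilon_N)$ if $\varepsilon_N<1$, and $\sigma_k>\sigma_{k+1}$
if $\varepsilon_N<1/2$. Multiplying by $N$ gives the bounds on the singular values of
$\sum_ig_i$. For independent strengths of bounded variance, Chebyshev's inequality
gives $\hat\alpha-\bar\alpha_S=O(N^{-1/2})$ in probability. This is the fluctuation
that \cite{grasp} absorbs into its statistical term.

\subsection{Proof}

Let $(u_j)$ be an orthonormal basis of left singular vectors of $W$. For a unit
vector $z$, the triangle inequality gives
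\[
\Big(\sum_j\sigma_j^2\,(u_j^\top z)^2\Big)^{1/2}=\norm{W^\top z}\;
\begin{cases}
\ge a-\rho & \text{if } z\in\Span(U_S),\\
\le\rho & \text{if } z\perp\Span(U_S).
\end{cases}
\]
By counting dimensions, some unit $z\in\Span(U_S)$ is orthogonal to
$u_1,\dots,u_{k-1}$. The first case then gives $\sigma_k\ge a-\rho$.

If $k=d_{\rm out}$, the left angle and $\sigma_{k+1}$ both vanish. Otherwise the
second case gives $\sigma_m\norm{\widehat U_m^\top z}\le\rho$ for all
$m\le d_{\rm out}$ and all unit $z\perp\Span(U_S)$. Taking $m=k$ bounds the left
angle. Taking $m=k+1$, with such a $z$ chosen in $\Span(\widehat U_{k+1})$, gives
$\sigma_{k+1}\le\rho$. Transposing $W$ bounds the right angle. \qed

\section{Examples: limits of the bounds}\label{app:examples}

In all examples $u_S=v_S=e_1$, the first standard basis vector.

\paragraph{The constant and exponent in Eq.~\ref{eq:det}.}
Take $\hat\alpha=1$. If $R=\diag(-\frac12,\frac12)$, then $W=\frac12I$ has the top
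pair $(e_2,e_2)$ and equality holds. So the constant $4$ cannot be lowered. If
$R=\rho\,e_2e_1^\top$, then $c_uc_v=(1+\rho^2)^{-1/2}=1-\rho^2/2+O(\rho^4)$. So the
exponent $2$ cannot be raised.

\paragraph{The term $q_N$.}
Take $\bar\alpha_S=1$, $\tau=0$ and $\mu_T=\diag(0,\delta,\dots,\delta)$, with $r_T$
entries equal to a small $\delta>0$. Let all the $\alpha_i$ equal one random
variable, which takes the values $\delta/2$ and $2-\delta/2$ with equal probability.
Assumptions~\ref{ass:coherent}--\ref{ass:surprise} hold, and $\varepsilon=\delta$.
Yet for every $N$, with probability $1/2$ we have
$W=\diag(\delta/2,\delta,\dots,\delta)$, whose top singular vectors are orthogonal to
$e_1$. Some control of the lower tail of $\hat\alpha$ is therefore necessary. In
\cite{grasp} it is supplied by taking $\hat\alpha=\bar\alpha_S$.

\end{document}
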